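\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\deff}{d_{\rm eff}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\title{Sharp Risk Bounds for Kalman Recursion without Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the static Extended Kalman Filter for logistic regression converges from every initialization, with no truncation, projection or warm start. This answers a question left open by Bercu, Godichon and Portier and by de Vilmarest and Wintenberger. For a bounded design we show that, with high probability and at all horizons $n$, the cumulative excess risk equals $\frac12\deff\ln n$ up to lower-order terms. The effective dimension $\deff$ is $d$ in a well-specified model. The previous bound held only for a truncated filter, and its leading constant was exponential in the norm of the optimum. We also obtain a tight bound on the covariance matrix of the filter. Our convergence time is polylogarithmic in the inverse failure probability and, in a well-specified model, quasi-polynomial in the condition number, where it used to be exponential. The exact leading constant extends to linear regression and, locally, to generalized linear models.
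\end{abstract}

\section{Introduction}
Linear predictors are often learned from a stream of i.i.d.\ observations $(X_t,y_t)\in\R^d\times\R$, each of which is seen once. Given a loss $\ell$, the risk of a parameter is $L(\theta)=\E[\ell(y,\theta^\top X)]$. An algorithm producing estimates $\hth_t$ is judged by its cumulative excess risk $\sum_{t\le n}(L(\hth_t)-L(\theta^*))$, where $\theta^*$ minimizes $L$. We look for bounds on this quantity that hold with high probability along the whole trajectory.

The Online Newton Step (ONS) of \citet{hazan} achieves a bound of order $d\ln n$ for exp-concave losses \citep{mahdavi}. The cost of its projection step has been reduced and then removed \citep{mhammedi,wang,bai}. These methods still need a bounded set known to contain $\theta^*$, and for the logistic loss their leading constant is exponential in the radius of that set.

The static Extended Kalman Filter (EKF) needs no such set and no step size, and it costs $O(d^2)$ per iteration \citep{fahrmeir}. It is also known as the online natural gradient \citep{ollivier} and as the stochastic Newton algorithm. For the logistic loss its analysis runs into a circle. To prove that $\hth_t$ converges one wants the preconditioner $P_t$ to decrease, but $P_t$ decreases only if $\hth_t$ stays where the loss has curvature.

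Earlier works break this circle by changing the algorithm. \citet{bgp} could not prove convergence of the original recursion, and bounded the curvature from below by a threshold. \citet{dvw} gave a high probability analysis of this truncated filter. Their leading term is $3de^{D_X\|\theta^*\|}\ln n$, where $D_X$ bounds $\|X\|$, and their convergence time is doubly exponential in $D_X\|\theta^*\|$. They observed that truncation can hurt in practice, and they asked for a tight probability bound on $\lmax(P_t)$ for the original filter. \citet{gbt} bound the mean squared error for a ridge-penalized risk. \citet{bfg} replace truncation by a positive multiple of the squared gradient. For this hybrid algorithm and a well-specified model, they prove that the cumulative excess risk is almost surely equivalent to $\frac d2\ln n$. \citet{lee} keep the original update but start it from a batch estimator that is already close to $\theta^*$. They obtain high probability rates and a Bernstein--von Mises theorem in well-specified models. To our knowledge, even the consistency of the unmodified filter was unknown.

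\subsection{Contributions}
We analyse the unmodified filter and allow misspecification throughout. We keep the division into a convergence phase and a local phase proposed by \citet{dvw}, and we use different arguments in both.

In Section~\ref{sec:local} we show that, once the estimates stay near $\theta^*$, the cumulative excess risk is $\frac12\deff\ln n$ up to a term of order $\sqrt{\ln n}\,\ln\ln n$. The estimate is two-sided, so its leading constant cannot be improved.

Section~\ref{sec:logistic} contains our main result, Theorem~\ref{th:main}. For logistic regression the same estimate holds from the first step, with no convergence assumption, and $n\lmax(P_{n+1})$ is at most twice its limit after an explicit time. We also prove almost sure convergence when $X$ has only a second moment (Theorem~\ref{th:unbounded}), which is the setting of \citet{bgp}. Section~\ref{sec:quadratic} treats linear regression.

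\section{Definitions and assumptions}\label{sec:def}
We consider the losses $\ell(y,u)=b(u)-yu$ of generalized linear models, with $b$ convex and twice continuously differentiable. A dispersion parameter can be absorbed into $b$ and $y$. The filter is Algorithm~\ref{alg:ekf}.

\begin{algorithm}[h]
\caption{Static Extended Kalman Filter}\label{alg:ekf}
Choose $\hth_1\in\R^d$ and $P_1\succ0$. For $t=1,2,\ldots$, set $\alpha_t=b''(\hth_t^\top X_t)$, $\nabla_t=(b'(\hth_t^\top X_t)-y_t)X_t$ and
\[
P_{t+1}=P_t-\frac{\alpha_tP_tX_tX_t^\top P_t}{1+\alpha_tX_t^\top P_tX_t},\qquad
\hth_{t+1}=\hth_t-P_{t+1}\nabla_t .
\]
\end{algorithm}

The Sherman--Morrison formula gives
\begin{equation}\label{eq:SM}
P_{t+1}^{-1}=P_t^{-1}+\alpha_tX_tX_t^\top,\qquad
P_{t+1}X_t=\frac{P_tX_t}{1+\alpha_tX_t^\top P_tX_t}.
\end{equation}
Our first two assumptions are those of \citet{dvw}.

\begin{assumption}\label{ass:iid}
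The pairs $(X_t,y_t)$ are independent with the law of $(X,y)$, $\E[XX^\top]\succ0$, and $\|X\|\le D_X$ a.s.
\end{assumption}
\begin{assumption}\label{ass:min}
The risk $L$ attains its minimum at some $\theta^*\in\R^d$.
\end{assumption}

The substitution $(X,\theta,P)\mapsto(X/D_X,D_X\theta,D_X^2P)$ changes neither the recursion nor the risk. \emph{We therefore take $D_X=1$.} We define
\begin{gather*}
\xi=y-b'(\theta^{*\top}X),\qquad H=\E[b''(\theta^{*\top}X)XX^\top],\qquad
\Gamma(\theta)=\E[(y-b'(\theta^\top X))^2XX^\top],\\
B=\operatorname{ess\,sup}|\theta^{*\top}X|,\qquad \kappa=1/\lmin(H),\qquad \deff=\Tr\big(H^{-1}\Gamma(\theta^*)\big).
\end{gather*}
In a well-specified model $\Gamma(\theta^*)=H$, so that $\deff=d$. The local analysis uses one more assumption.

\begin{assumption}\label{ass:local}
We have $H\succ0$ and $\E[\exp(\xi^2/s^2)]\le2$ for some $s\ge1$. On $[-B-1,B+1]$ the function $b''$ is $1$-Lipschitz and at most $1$.
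\end{assumption}

When $b$ is $C^3$ the last condition is only a normalization, because dividing the loss by a constant and multiplying $P_1$ by the same constant leaves $(\hth_t)$ unchanged. Under these assumptions $\kappa\ge1$, and the first-order condition at $\theta^*$ reads $\E[\xi X]=0$.

We write $\Delta_t=\hth_t-\theta^*$ and $\Ex_t=L(\hth_t)-L(\theta^*)$. The initialization enters through
\[
p=\max\big(1,\lmax(P_1)\big),\qquad m=\max\big(1,\|\Delta_1\|,\lmax(P_1^{-1})\big).
\]
We denote by $\E_t$ the expectation given the first $t-1$ observations, which determine $\hth_t$ and $P_t$. Matrix norms are operator norms. The letters $c,C,C_0,C_1$ denote universal constants, and $\lesssim$ hides a universal factor. For $\delta\in(0,1)$ we set
\[
\zeta_n=\ln\frac{e\ln(en)}{\delta},\qquad\text{so that}\qquad
1\le\zeta_n\le\zeta_{2n}\le2\zeta_n\quad\text{and}\quad\zeta_n\le\zeta_1\ln(en).
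\]
Dividing $\delta$ by a universal constant changes $\zeta_n$ by at most a universal factor. We use this in union bounds without further comment.

\section{The algorithm near the optimum}\label{sec:local}
In this section we study the trajectories that stay close to $\theta^*$ after some time $\tau$. Sections~\ref{sec:logistic} and~\ref{sec:quadratic} show that such a time exists and bound it.

\subsection{Main result}
Let $M_n=\sum_{t\le n}\xi_tX_t$ be the score at $\theta^*$, where $\xi_t=y_t-b'(\theta^{*\top}X_t)$.

\begin{theorem}\label{th:local}
Under Assumptions~\ref{ass:iid}, \ref{ass:min} and~\ref{ass:local}, the following holds with probability at least $1-\delta$. Let $\tau\ge1$ be any integer such that $\|\Delta_t\|\le1/(8\kappa)$ for all $t>\tau$, and let $A=\kappa^2s^2+\tau+\lmax(P_{\tau+1}^{-1})$. Then for all $n>\tau$,
\begin{align}
\Big|\sum_{t=\tau+1}^n\Ex_t-\frac{\deff}{2}\ln n\Big|&\lesssim\kappa s^2\zeta_n\sqrt{\ln n}+(A\zeta_1)^{3/2},\label{eq:loc1}\\
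\Big\|\Delta_{n+1}-\frac1nH^{-1}M_n\Big\|&\lesssim\frac{\kappa A\zeta_n\ln(en)}{n},\label{eq:loc2}\\
\|\Delta_{n+1}\|+\Big\|\frac1nP_{n+1}^{-1}-H\Big\|&\lesssim\kappa s\sqrt{\frac{\zeta_n}{n}}+\frac{\kappa A\zeta_n\ln^2(en)}{n}.\label{eq:loc3}
\end{align}
\end{theorem}

Theorem~1 of \citet{dvw}\footnote{Statement numbers refer to the 2020 preprint.} assumes $\ell'^2\le\kappa_\varepsilon\ell''$ near $\theta^*$ and gives an upper bound with leading term $\frac52d\kappa_\varepsilon\ln n$. That condition implies $\deff\le d\kappa_\varepsilon$. Our leading constant is thus always at least five times smaller, and in well-specified logistic regression it is smaller by a factor of at least $5e^B$. In exchange we use a smaller ball and have larger lower-order terms.

The proof rests on the two lemmas below. All proofs of this section are in Appendix~\ref{app:local}.

\subsection{From the recursion to the score}
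The first lemma shows that $P_{n+1}^{-1}\Delta_{n+1}$ is the score, up to the initial condition and second-order terms.

\begin{lemma}\label{lem:identity}
Let $r_t=\alpha_tX_t^\top\Delta_t-b'(\hth_t^\top X_t)+b'(\theta^{*\top}X_t)$. For any sequence of observations,
\[
P_{t+1}^{-1}\Delta_{t+1}=P_t^{-1}\Delta_t+(\xi_t+r_t)X_t,\qquad t\ge1 .
\]
\end{lemma}

This reduces the cumulative risk to a functional of the random walk $(M_n)$. We control that functional by a finite-sample version of the quadratic strong law \citep[see][for the asymptotic law in linear regression]{wei}.

\begin{lemma}\label{lem:qsl}
Let $Q_t=M_t^\top H^{-1}M_t$. Under Assumptions~\ref{ass:iid}, \ref{ass:min} and~\ref{ass:local}, with probability at least $1-\delta$,
\[
\Big|\sum_{t=1}^{n-1}\frac{Q_t}{t(t+1)}-\deff\ln n\Big|\lesssim\kappa s^2\zeta_n\sqrt{\ln(en)},\qquad n\ge1 .
\]
\end{lemma}

\section{Logistic setting}\label{sec:logistic}
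Here $y\in\{0,1\}$ and $b(u)=\ln(1+e^u)$. Assumption~\ref{ass:local} then follows from Assumptions~\ref{ass:iid} and~\ref{ass:min}, with $s=2$. The proofs are in Appendix~\ref{app:logistic}.

\subsection{The untruncated algorithm}
Our convergence time involves the non-degeneracy of the stochastic gradient on a sublevel set of the risk. We define
\[
\nu=\sup\big\{1/\lmin(\Gamma(\theta))\ :\ L(\theta)\le2\big\}.
\]
This is a parameter of the distribution, and it requires no further assumption.

\begin{proposition}\label{prop:nu}
Under Assumptions~\ref{ass:iid} and~\ref{ass:min}, we have $1\le\nu\le e^{7\kappa}$ and $\nu\le1/\lmin(\E[\operatorname{Var}(y\mid X)XX^\top])$. In particular $\nu\le\kappa$ in a well-specified model.
\end{proposition}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:iid} and~\ref{ass:min} hold, and run Algorithm~\ref{alg:ekf} with the logistic loss from any $\hth_1$ and any $P_1\succ0$. There are universal constants $c,C$ such that, with
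\[
T(\delta)=\big(\kappa^{1+B}\,\nu\,m\,e^{p}\ln(e/\delta)\big)^{c},
\]
the following holds with probability at least $1-\delta$. For all $n\ge1$,
\begin{equation}\label{eq:main1}
\Big|\sum_{t=1}^n\big(L(\hth_t)-L(\theta^*)\big)-\frac{\deff}{2}\ln n\Big|\le C\kappa\zeta_n\sqrt{\ln n}+T(\delta),
\end{equation}
and for all $n\ge T(\delta)$,
\begin{equation}\label{eq:main2}
\|\hth_{n+1}-\theta^*\|+\Big\|\frac1nP_{n+1}^{-1}-H\Big\|\le C\kappa\sqrt{\frac{\zeta_n}{n}},\qquad
\lmax(P_{n+1})\le\frac{2\kappa}{n}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:asymp}
Under the same assumptions, $nP_n\to H^{-1}$ and $\frac{1}{\ln n}\sum_{t\le n}\Ex_t\to\frac12\deff$ almost surely. Moreover $\sqrt n\,(\hth_n-\theta^*)$ converges in law to $\mathcal N(0,H^{-1}\Gamma(\theta^*)H^{-1})$.
\end{corollary}

We compare Theorem~\ref{th:main} with Theorem~10 and Corollary~13 of \citet{dvw}, which concern the truncated filter. Let $\bar\kappa=e^{\|\theta^*\|}/\lmin(\E[XX^\top])$, so that $\kappa\le4\bar\kappa$ and $B\le\ln\bar\kappa$.
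\begin{itemize}
\item Their leading constant is $3de^{\|\theta^*\|}$. Ours is exact. It equals $d/2$ in a well-specified model, and it never exceeds $de^B/2$, because $\xi^2\le e^Bb''(\theta^{*\top}X)$.
\item The logarithm of their convergence time is at least $\bar\kappa^6\max(1,\lmax(P_1)\ln\delta^{-1})^2$. In a well-specified model we have
\[
\ln T(\delta)\lesssim\ln^2(4\bar\kappa)+p+\ln m+\ln\ln(e/\delta).
\]
Under arbitrary misspecification the first term is replaced by $\bar\kappa$.
\item Since $n\lmax(P_n)\to\kappa$, the bound on $\lmax(P_{n+1})$ is tight up to the factor $2$. It answers their question on the untruncated filter.
\end{itemize}

We have not optimized $c$. The exponential dependence on $p$, however, cannot be avoided.

\begin{proposition}\label{prop:lower}
Let $d=1$, $X=1$ and $\mathbb P(y=1)=1/2$, so that $\theta^*=0$, $B=0$ and $\nu\le\kappa=4$. If $P_1=p\ge1$ and $\hth_1=p/2$, then on every trajectory $|\hth_t|\ge p/4$ for all $t\le e^{p/8}/\sqrt{8p}$.
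\end{proposition}

\subsection{A first control on $P_t$}
Let $G_t=\nabla L(\hth_t)$, $H_t=\nabla^2L(\hth_t)$ and $N_t=G_t^\top P_tG_t$. Noise raises the risk on average only through the curvature $H_t$, and the same curvature lowers $\Tr P_t$. The total increase of the risk is therefore bounded, whether or not $P_t$ tends to zero.

\begin{lemma}\label{lem:descent}
Under Assumptions~\ref{ass:iid} and~\ref{ass:min}, with probability at least $1-2\delta$,
\[
\Ex_n+\frac12\sum_{t=k}^{n-1}N_t\le\Ex_k+2e^{2p}\zeta_1\ln(ek)\Tr P_k,\qquad1\le k\le n .
\]
\end{lemma}

A telescoping of $\Tr P_t$ is also used by \citet{bfg}, who rely on the squared gradient that they add to $P_t^{-1}$. We rely instead on the self-concordance of the logistic loss \citep{bach}.

With $k=1$, Lemma~\ref{lem:descent} shows that the iterates are bounded and that their drift is square-summable. A bounded process with so little drift cannot keep taking large random steps. This forces $P_t$ to decrease, and it breaks the circle described in the introduction. We set
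\[
R=\kappa^2m^3e^{3p}\zeta_1 .
\]

\begin{proposition}\label{prop:trace}
Under Assumptions~\ref{ass:iid} and~\ref{ass:min}, with probability at least $1-6\delta$, we have $\Tr P_n\lesssim\nu R^2n^{-1/5}$ for all $n\ge CR^{10}$.
\end{proposition}

\subsection{The convergence time}
Once $\Tr P_t$ is small, the risk is nearly non-increasing. Bounding its decrease through $\lmin(P_t)$ would give a convergence time exponential in $\kappa$. We work instead with
\[
V_t=\Delta_t^\top P_t^{-1}\Delta_t,\qquad g_t=G_t^\top\Delta_t,\qquad h_t=\Delta_t^\top H_t\Delta_t .
\]
Proposition~7 of \citet{dvw} compares $h_t$ with $g_t$ up to a factor $e^{\|\Delta_t\|}$. The next lemma gives a comparison that is uniform over $\R^d$.

\begin{lemma}\label{lem:curvature}
Let $K=1+B$. Under Assumptions~\ref{ass:iid} and~\ref{ass:min}, whatever the value of $\hth_t$, we have $\Ex_t\le g_t$, $h_t\le Kg_t$ and $h_t\le K^2$.
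\end{lemma}

Up to noise, one step raises $V_t$ by at most $Kg_t$, and it lowers $\Ex_t$ by at least $N_t/2\ge\Ex_tg_t/(2V_t)$. The product $\Ex_t^{2K}V_t$ thus behaves as a Lyapunov function. The proof of the next theorem makes this precise.

\begin{theorem}\label{th:time}
Under Assumptions~\ref{ass:iid} and~\ref{ass:min}, with probability at least $1-6\delta$, we have $\|\Delta_t\|\le R$ for all $t\ge1$, and $\|\Delta_t\|\le1/(8\kappa)$ for all
\[
t>\tau(\delta):=\big\lceil C(1+B)^2(800\kappa^3)^{2B+3}(\nu\kappa^3R^3)^6\big\rceil .
\]
\end{theorem}

Theorem~\ref{th:main} follows from Theorems~\ref{th:local} and~\ref{th:time}.

\subsection{Unbounded explanatory variables}
Boundedness of $X$ is needed only for the quantitative results. A separate argument gives the two convergences that \citet[Section~3]{bgp} left open, without their assumption that the model is well specified.

\begin{theorem}\label{th:unbounded}
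Let the observations be i.i.d.\ with $\E\|X\|^2<\infty$ and $\E[XX^\top]\succ0$, and let Assumption~\ref{ass:min} hold. From any $\hth_1$ and $P_1\succ0$, Algorithm~\ref{alg:ekf} with the logistic loss satisfies $\hth_n\to\theta^*$ and $P_n^{-1}/n\to H$ almost surely.
\end{theorem}

\section{Quadratic setting}\label{sec:quadratic}
For $b(u)=u^2/2$, Algorithm~\ref{alg:ekf} is the Kalman Filter and $H=\E[XX^\top]$. The remainder $r_t$ of Lemma~\ref{lem:identity} vanishes, which makes the convergence phase easy.

\begin{theorem}\label{th:quadratic}
For the quadratic loss, under Assumptions~\ref{ass:iid}, \ref{ass:min} and~\ref{ass:local}, with probability at least $1-\delta$,
\[
\Big|\sum_{t=1}^n\Ex_t-\frac{\deff}{2}\ln n\Big|\lesssim\kappa s^2\zeta_n\sqrt{\ln n}+\big(\kappa\,s\,m\,p\ln(e/\delta)\big)^c,\qquad n\ge1 .
\]
\end{theorem}

Theorem~14 of \citet{dvw} assumes that $y-\E[y\mid X]$ is conditionally $\sigma^2$-sub-Gaussian and that $|\E[y\mid X]-\theta^{*\top}X|\le D_{\rm app}$. Then Assumption~\ref{ass:local} holds with $s\lesssim1+\sigma+D_{\rm app}$, and $\frac12\deff\le\frac12d(\sigma^2+D_{\rm app}^2)$. Their leading constant is at least $\frac{15}{2}d(8\sigma^2+D_{\rm app}^2)$. In the well-specified case, Theorem~\ref{th:quadratic} is a finite-sample counterpart of the asymptotic law of \citet{wei}.

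\section{Conclusion}
The static EKF solves unconstrained logistic regression without any safeguard, and its cumulative excess risk is $\frac12\deff\ln n$ to first order. This justifies the use of the untruncated filter, which the experiments of \citet{dvw} already favoured.

The additive term $T(\delta)$ remains large. Methods that are given a bound on $\|\theta^*\|$ or a batch warm start can have better guarantees at short horizons. We do not know whether the factors $\kappa^B$ and $\nu$ can be replaced by a fixed power of $\kappa$.

\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item Appendix~\ref{app:local} gives a concentration inequality used throughout, then proves Lemmas~\ref{lem:identity} and~\ref{lem:qsl} and Theorem~\ref{th:local}.
\item Appendix~\ref{app:logistic} treats the logistic loss. It covers elementary properties (\ref{app:elem}), the control on $P_t$ (\ref{app:trace}), the convergence time (\ref{app:time}), the global bounds (\ref{app:main}) and unbounded designs (\ref{app:unbounded}).
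\item Appendix~\ref{app:quadratic} proves Theorem~\ref{th:quadratic}.
\end{itemize}

\section{Proofs of Section~\ref{sec:local}}\label{app:local}
\subsection{A uniform concentration inequality}
Let $\phi(v)=e^v-1-v$. We use Theorem~3.1 of \citet{pinelis} in the following form. If $(Z_t)$ are martingale differences in a Euclidean space, $\lambda>0$, and $\E_t\phi(\lambda\|Z_t\|)\le a_t$ for deterministic numbers $a_t$, then
\begin{equation}\label{eq:pinelis}
\mathbb P\Big(\sup_n\Big\|\sum_{t\le n}Z_t\Big\|\ge r\Big)\le2e^{-\lambda r}\prod_t(1+a_t),\qquad r>0 .
\end{equation}

\begin{lemma}\label{lem:conc}
Let $(Z_t)$ be martingale differences in a Euclidean space such that $\E_t\exp(\|Z_t\|^2/c_t^2)\le2$, with $c_t$ deterministic. With probability at least $1-\delta$,
\[
\Big\|\sum_{t\le n}Z_t\Big\|\lesssim\Big(\zeta_n\sum_{t\le2n}c_t^2\Big)^{1/2},\qquad n\ge1 .
\]
In particular the bound is $\lesssim a\sqrt{n\zeta_n}$ if $\|Z_t\|\le a$ for all $t$.
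\end{lemma}

\begin{proof}
Put $w=\|Z_t\|^2/c_t^2$ and $v=\lambda^2c_t^2$. We have $\lambda\|Z_t\|\le(v+w)/2$, $w\le e^{w/2}$, and $\phi(x)\le x^2e^x/2$ for $x\ge0$. Hence $\phi(\lambda\|Z_t\|)\le\frac12ve^{v/2}e^w$ and
\[
1+\E_t\phi(\lambda\|Z_t\|)\le1+ve^{v/2}\le e^v .
\]
We apply \eqref{eq:pinelis} to the first $N$ terms and optimize $\lambda$. The maximum of the first $N$ partial sums exceeds $r$ in norm with probability at most $2\exp(-r^2/(4\sum_{t\le N}c_t^2))$. We use this with $N=2^j$ at level $\delta/(j(j+1))$, for each $j\ge1$. If $2^{j-1}\le n<2^j$, then $N\le2n$ and $\ln(2j(j+1)/\delta)\lesssim\zeta_n$. For the last claim take $c_t=2a$.
\end{proof}

Let $\alpha_t^*=b''(\theta^{*\top}X_t)$. Lemma~\ref{lem:conc}, used with the Frobenius norm for matrices, gives with probability at least $1-\delta/3$
\begin{equation}\label{eq:iid}
\|M_n\|\le C_0s\sqrt{n\zeta_n},\qquad
\Big\|\sum_{t\le n}(\alpha_t^*X_tX_t^\top-H)\Big\|\le C_0\sqrt{n\zeta_n},\qquad n\ge1 .
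\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:identity} and~\ref{lem:qsl}}
\begin{proof}[Proof of Lemma~\ref{lem:identity}]
By \eqref{eq:SM},
\[
P_{t+1}^{-1}\Delta_{t+1}=P_{t+1}^{-1}\Delta_t-\nabla_t
=P_t^{-1}\Delta_t+\big(\alpha_tX_t^\top\Delta_t+y_t-b'(\hth_t^\top X_t)\big)X_t,
\]
and the last bracket equals $\xi_t+r_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qsl}]
Let $q_t=\xi_t^2X_t^\top H^{-1}X_t\le\kappa\xi_t^2$. Its mean is $\deff\le\kappa s^2$. We have $Q_0=0$ and $Q_t-Q_{t-1}=q_t+2\xi_tX_t^\top H^{-1}M_{t-1}$. Summation by parts gives
\[
\sum_{t=1}^{n-1}\frac{Q_t}{t(t+1)}
=\sum_{t=1}^n\frac{\deff}{t}+\sum_{t=1}^n\frac{q_t-\deff}{t}
+2\sum_{t=1}^n\frac{\xi_tX_t^\top H^{-1}M_{t-1}}{t}-\frac{Q_n}{n}.
\]
The first sum is within $\deff$ of $\deff\ln n$. On the event \eqref{eq:iid} we have $Q_n/n\lesssim\kappa s^2\zeta_n$.

For the second sum we use \eqref{eq:pinelis} with $\lambda=1/(\kappa s^2)$. Since $\phi(x/t)\le\phi(x)/t^2$ for $x\ge0$,
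\[
\E\,\phi\big(\lambda|q_t-\deff|/t\big)\le t^{-2}\,\E\exp(1+\xi^2/s^2)\le2e/t^2 .
\]
The product in \eqref{eq:pinelis} is thus bounded by a universal constant. With probability at least $1-\delta/3$, the second sum is $\lesssim\kappa s^2\zeta_1$ in absolute value for all $n$.

In the third sum we multiply the term of index $t$ by the indicator of $\{\|M_{t-1}\|\le C_0s\sqrt{t\zeta_t}\}$, which changes nothing on \eqref{eq:iid}. Lemma~\ref{lem:conc} then applies with $c_t=C_0\kappa s^2\sqrt{\zeta_t/t}$. With probability at least $1-\delta/3$, it bounds the sum by a universal multiple of $\kappa s^2\zeta_n\sqrt{\ln(en)}$ for all $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:local}}
We work on the intersection of \eqref{eq:iid} with the event of Lemma~\ref{lem:qsl} at level $\delta/2$. The rest of the proof is deterministic. Let $\varepsilon=1/(8\kappa)$. For $n\ge\tau$ define
\[
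D_n=\sum_{t=\tau+1}^n\|\Delta_t\|,\qquad J_n=P_{n+1}^{-1}-nH,\qquad\rho_n=nH\Delta_{n+1}-M_n .
\]
By \eqref{eq:SM} and Lemma~\ref{lem:identity},
\begin{align*}
J_n&=P_{\tau+1}^{-1}-\sum_{t\le\tau}\alpha_t^*X_tX_t^\top+\sum_{t\le n}(\alpha_t^*X_tX_t^\top-H)+\sum_{t=\tau+1}^n(\alpha_t-\alpha_t^*)X_tX_t^\top,\\
\rho_n&=P_{\tau+1}^{-1}\Delta_{\tau+1}-M_\tau+\sum_{t=\tau+1}^nr_tX_t-J_n\Delta_{n+1}.
\end{align*}
For $t>\tau$, Assumption~\ref{ass:local} gives $|\alpha_t-\alpha_t^*|\le\|\Delta_t\|$ and $|r_t|\le\|\Delta_t\|^2/2$. Therefore
\begin{align}
\|J_n\|&\le A+C_0\sqrt{n\zeta_n}+D_n,\label{eq:J}\\
\|\rho_n\|&\le A\varepsilon+C_0s\sqrt{\tau\zeta_\tau}+\frac12\sum_{t=\tau+1}^n\|\Delta_t\|^2+\|J_n\|\,\|\Delta_{n+1}\|.\label{eq:rho}
\end{align}

\paragraph{A first rate.} Let $a=12C_0\kappa s+\sqrt A$, so that $a\lesssim\sqrt A$. We show by induction that
\begin{equation}\label{eq:rate}
\|\Delta_t\|\le a\sqrt{\zeta_t/t},\qquad t>\tau .
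\end{equation}
If $t\le2A$, the right side is at least $1/\sqrt2\ge\varepsilon$. Let $t=n+1>2A$, so that $n\ge A$, and assume \eqref{eq:rate} up to time $n$. Then $D_n\le2a\sqrt{n\zeta_n}$. We use \eqref{eq:J} and $\|\Delta_j\|\le\varepsilon$ for $j>\tau$ in \eqref{eq:rho}, and get
\[
n\|\Delta_{n+1}\|\le\kappa(\|M_n\|+\|\rho_n\|)
\le3C_0\kappa s\sqrt{n\zeta_n}+\frac A4+\frac{3}{16}D_n
\le\Big(\frac a4+\frac{3a}{8}\Big)\sqrt{n\zeta_n}.
\]
Since $\frac58\sqrt2<1$, this is \eqref{eq:rate} at time $n+1$.

\paragraph{The estimate and the matrix.} By \eqref{eq:rate} we have $\|J_n\|\lesssim A+\sqrt{An\zeta_n}$. Together with $\|\Delta_{n+1}\|\le\varepsilon$ and \eqref{eq:rate}, this gives $\|J_n\|\|\Delta_{n+1}\|\lesssim A\zeta_n$. Also $s\sqrt\tau\le A$. So \eqref{eq:rho} yields
\begin{equation}\label{eq:rho2}
\|\rho_n\|\lesssim A\zeta_n\ln(en),\qquad n\ge\tau .
\end{equation}
This proves \eqref{eq:loc2}. With \eqref{eq:iid}, it also proves the bound \eqref{eq:loc3} on $\|\Delta_{n+1}\|$ for all $n\ge\tau$. Summing the latter gives $D_n\lesssim\kappa s\sqrt{n\zeta_n}+\kappa A\zeta_n\ln^2(en)$, and then \eqref{eq:J} completes \eqref{eq:loc3}.

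\paragraph{The risk.} Let $t\ge\tau$. Taylor's formula and $\E[\xi X]=0$ give $|\Ex_{t+1}-\frac12\Delta_{t+1}^\top H\Delta_{t+1}|\le\|\Delta_{t+1}\|^3/6$. Moreover
\[
t^2\Delta_{t+1}^\top H\Delta_{t+1}-Q_t=\rho_t^\top\big(t\Delta_{t+1}+H^{-1}M_t\big).
\]
By \eqref{eq:iid} and \eqref{eq:rate}, the last vector has norm $\lesssim\sqrt{At\zeta_t}$. We also have $Q_t\lesssim At\zeta_t$ for every $t\ge1$. With \eqref{eq:rho2} we obtain
\[
\Big|\Ex_{t+1}-\frac{Q_t}{2t(t+1)}\Big|\lesssim\frac{(A\zeta_t)^{3/2}\ln(et)}{t^{3/2}},\qquad t\ge\tau .
\]
The sum of the right side over $t$ is $\lesssim(A\zeta_1)^{3/2}$. Finally $\sum_{t<\tau}Q_t/(t(t+1))\lesssim A\zeta_1\ln^2(e\tau)\lesssim A^{3/2}\zeta_1$. Lemma~\ref{lem:qsl} now gives \eqref{eq:loc1}. \qed

\section{Proofs of Section~\ref{sec:logistic}}\label{app:logistic}
\subsection{Properties of the logistic risk}\label{app:elem}
The function $b''(u)=b'(u)(1-b'(u))=1/(4\cosh^2(u/2))$ is even and decreasing in $|u|$, and $|b'''|\le b''$. Also $\cosh^2v\ge(1+v^2/2)^2\ge2v^2$. Hence, for $y\in\{0,1\}$,
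\begin{equation}\label{eq:b}
b''(v)\le e^{|u-v|}b''(u),\qquad
\tfrac14e^{-|u|}\le b''(u)\le\min\big(\tfrac14,|y-b'(u)|\big),\qquad
u^2b''(u)\le\tfrac12 .
\end{equation}
It follows that $\Tr H\le1/4$ and $\theta^{*\top}H\theta^*\le1/2$, whence
\begin{equation}\label{eq:kappa}
\kappa\ge4d,\qquad B^2\le\|\theta^*\|^2\le\kappa/2 .
\end{equation}
We also have $\|\nabla_t\|\le1$, and the risk is nonnegative and $1$-Lipschitz, with $L(0)=\ln2$.

Let $r=\|\theta-\theta^*\|$. As in \citet{bach}, Taylor's formula and \eqref{eq:b} give
\begin{equation}\label{eq:growth}
L(\theta)-L(\theta^*)\ge\frac{r^2}{\kappa}\int_0^1(1-v)e^{-vr}dv
=\frac{e^{-r}-1+r}{\kappa}\ge\frac{r^2}{\kappa(2+r)}\ge\frac{r-2}{\kappa},
\end{equation}
where we used $e^{-r}\ge(2-r)/(2+r)$.

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
For every $\theta$ we have $\E[\operatorname{Var}(y\mid X)XX^\top]\preccurlyeq\Gamma(\theta)\preccurlyeq I$, and the left side is $H$ in a well-specified model. If $L(\theta)\le2$, then $r=\|\theta-\theta^*\|\le2+2\kappa$ by \eqref{eq:growth}. By \eqref{eq:b},
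\[
(y-b'(\theta^\top X))^2\ge b''(\theta^\top X)^2\ge\tfrac14e^{-2r-B}\,b''(\theta^{*\top}X).
\]
Hence $\nu\le4\kappa e^{4+4\kappa+B}$, which is at most $e^{7\kappa}$ by \eqref{eq:kappa}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
The first inequality is convexity. Let $u\in\R$ and $|u^*|\le B$, and consider the segment between $u$ and $u^*$. On its part inside $[-|u|,|u|]$ we have $b''\ge b''(u)$. The remaining part, if any, is an interval of length $w\le B$ with one end at $\pm|u|$. By \eqref{eq:b}, the integral of $b''$ over it is at least $b''(u)(1-e^{-w})\ge b''(u)w/(1+B)$. Adding the two parts gives
\[
b''(u)(u-u^*)^2\le K\,(b'(u)-b'(u^*))(u-u^*).
\]
We take $u=\hth_t^\top X_t$ and $u^*=\theta^{*\top}X_t$, and apply $\E_t$. Since $\nabla L(\theta^*)=0$, this is $h_t\le Kg_t$. The last inequality follows from
\begin{equation}\label{eq:hbound}
b''(u)(u-u^*)^2\le2u^2b''(u)+2B^2b''(u)\le1+B^2/2 .\qedhere
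\end{equation}
\end{proof}

\subsection{Control of $P_t$}\label{app:trace}
Let $z_t=\Tr(P_t-P_{t+1})=\alpha_t\|P_tX_t\|^2/(1+\alpha_tX_t^\top P_tX_t)$. Then $\|P_t-P_{t+1}\|\le z_t$ and $\sum_{t\ge k}z_t\le\Tr P_k$.

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The step $\hth_{t+1}-\hth_t$ has norm at most $p$. By \eqref{eq:b}, the Hessian of $L$ is at most $e^pH_t$ along this step. With \eqref{eq:SM} we get
\[
\Ex_{t+1}\le\Ex_t-G_t^\top P_{t+1}\nabla_t+\tfrac12e^p\,\nabla_t^\top P_tH_tP_t\nabla_t .
\]
Since $\|G_t\|\le1$, $\|\nabla_t\|\le1$ and $H_t=\E_t[\alpha_tX_tX_t^\top]$, we have
\begin{gather*}
-G_t^\top P_{t+1}\nabla_t\le-G_t^\top P_t\nabla_t+z_t,\\
\nabla_t^\top P_tH_tP_t\nabla_t\le\Tr(P_tH_tP_t)=\E_t[\alpha_t\|P_tX_t\|^2]\le(1+p/4)\E_tz_t .
\end{gather*}
Therefore
\begin{equation}\label{eq:onestep}
\Ex_{t+1}-\Ex_t+\tfrac12N_t\le\big(\tfrac12N_t-G_t^\top P_t\nabla_t\big)+z_t+\tfrac12e^p(1+p/4)\E_tz_t .
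\end{equation}

Fix $k$ and put $\omega=\Tr P_k$, which is determined by the first $k-1$ observations. Let $t\ge k$. The variable $G_t^\top P_t\nabla_t$ has conditional mean $N_t$, and its modulus is at most $\|P_tG_t\|\le\sqrt{\omega N_t}$. Also $z_t/\omega\in[0,1]$. Hoeffding's lemma and the inequality $e^{-v}\le1-v/2$ on $[0,1]$ give respectively
\[
\E_t\exp\Big(\frac{\frac12N_t-G_t^\top P_t\nabla_t}{\omega}\Big)\le1,\qquad
\E_t\exp\Big(\frac{\frac12\E_tz_t-z_t}{\omega}\Big)\le1 .
\]
Let $\delta_k=\delta/(k(k+1))$. We apply the maximal inequality for nonnegative supermartingales twice. With probability at least $1-2\delta_k$, for all $n\ge k$,
\[
\sum_{t=k}^{n-1}\big(\tfrac12N_t-G_t^\top P_t\nabla_t\big)\le\omega\ln\delta_k^{-1},\qquad
\frac12\sum_{t=k}^{n-1}\E_tz_t\le\sum_{t=k}^{n-1}z_t+\omega\ln\delta_k^{-1}\le\omega\ln(e/\delta_k).
\]
The sum of the right side of \eqref{eq:onestep} over $k\le t<n$ is then at most $(1+e^p(1+p/4))\,\omega\ln(e/\delta_k)$. We have $1+e^p(1+p/4)\le e^{2p}$ for $p\ge1$, and $\ln(e/\delta_k)\le2\zeta_1\ln(ek)$. A union bound over $k$ ends the proof.
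\end{proof}

For $\vartheta\in\R^d$ let $V_t(\vartheta)=(\hth_t-\vartheta)^\top P_t^{-1}(\hth_t-\vartheta)$, so that $V_t=V_t(\theta^*)$. Expanding the update gives the identity that underlies the regret analyses of \citet{hazan} and \citet{dvw}:
\begin{equation}\label{eq:V}
V_{t+1}(\vartheta)-V_t(\vartheta)=\alpha_t\big(X_t^\top(\hth_t-\vartheta)\big)^2-2\nabla_t^\top(\hth_t-\vartheta)+\nabla_t^\top P_{t+1}\nabla_t .
\end{equation}

\begin{lemma}\label{lem:averages}
Under Assumptions~\ref{ass:iid} and~\ref{ass:min}, there is an event $\Omega$ of probability at least $1-6\delta$ on which the inequality of Lemma~\ref{lem:descent} holds, $\|\Delta_t\|\le R$ for all $t$, and for all $n\ge1$,
\begin{align}
\sum_{t\le n}\Tr\big(\Gamma(\hth_t)P_t\big)&\le CR^2n^{4/5},\label{eq:av1}\\
\sum_{t\le n}L(\hth_t)&\le0.95\,n+CR^2n^{4/5},\label{eq:av2}\\
V_n&\le\sum_{t<n}(h_t-2g_t)+CR^2n^{4/5}.\label{eq:av3}
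\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:kappa}, each of $p$, $\Tr P_1$, $1+B^2$, $V_1(0)$ and $V_1(\theta^*)$ is at most $R$. Also $\zeta_n\lesssim Rn^{1/5}$.

We apply Lemma~\ref{lem:descent} with $k=1$. Since $\Ex_1\le m$ and $\Tr P_1\le\kappa p/4$, both $\sup_t\Ex_t$ and $\frac12\sum_tN_t$ are at most $F=m+\kappa e^{3p}\zeta_1/2$. By \eqref{eq:kappa} and \eqref{eq:growth}, on the event of that lemma,
\begin{equation}\label{eq:apriori}
\sum_{t\ge1}N_t\le R,\qquad\max(\|\Delta_t\|,\|\hth_t\|)\le2+\kappa F+\sqrt\kappa\le R,\qquad t\ge1 .
\end{equation}
Below we apply Lemma~\ref{lem:conc} four times at level $\delta$, which defines $\Omega$. Each time the increment of index $t$ is first multiplied by the indicator of $\{\max(\|\Delta_t\|,\|\hth_t\|)\le R\}$. This indicator is predictable, and it equals $1$ under \eqref{eq:apriori}.

\paragraph{The steps are small on average.} Expanding $\|\Delta_{t+1}\|^2$ and summing gives
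\[
\sum_{t\le n}\|P_{t+1}\nabla_t\|^2=\|\Delta_{n+1}\|^2-\|\Delta_1\|^2
+2\sum_{t\le n}\Big(\Delta_t^\top P_tG_t+\Delta_t^\top P_t(\nabla_t-G_t)-\Delta_t^\top(P_t-P_{t+1})\nabla_t\Big).
\]
We bound the three terms in the bracket. The first is at most $R\sqrt{pN_t}$, so its sum is at most $R^2\sqrt n$ by Cauchy--Schwarz and \eqref{eq:apriori}. The second is a martingale difference bounded by $2R^2$, so its sum is $\lesssim R^2\sqrt{n\zeta_n}$. The third has modulus at most $Rz_t$, so its sum is at most $R^2$. Hence $\sum_{t\le n}\|P_{t+1}\nabla_t\|^2\lesssim R^{5/2}n^{3/5}$. By Cauchy--Schwarz again,
\begin{equation}\label{eq:steps}
\sum_{t\le n}\nabla_t^\top P_{t+1}\nabla_t\le\sum_{t\le n}\nabla_t^\top P_t\nabla_t
\le\sum_{t\le n}\big(\|P_{t+1}\nabla_t\|+z_t\big)\lesssim R^2n^{4/5}.
\end{equation}
The variable $\nabla_t^\top P_t\nabla_t$ lies in $[0,R]$ and has conditional mean $\Tr(\Gamma(\hth_t)P_t)$. Since $R\sqrt{n\zeta_n}\lesssim R^2n^{4/5}$, Lemma~\ref{lem:conc} gives \eqref{eq:av1}.

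\paragraph{The two comparators.} Let $\vartheta\in\{0,\theta^*\}$. By \eqref{eq:hbound} and \eqref{eq:apriori}, the sum of the first two terms on the right of \eqref{eq:V} has modulus at most $3R$. We replace it by its conditional mean using Lemma~\ref{lem:conc}. With \eqref{eq:steps}, this gives
\[
0\le V_{n+1}(\vartheta)\le\sum_{t\le n}\Big((\hth_t-\vartheta)^\top H_t(\hth_t-\vartheta)-2G_t^\top(\hth_t-\vartheta)\Big)+CR^2n^{4/5}.
\]
The case $\vartheta=\theta^*$, together with $V_1\le R$, gives \eqref{eq:av3}. For $\vartheta=0$ we have $\hth_t^\top H_t\hth_t\le1/2$ by \eqref{eq:b}, and $G_t^\top\hth_t\ge L(\hth_t)-\ln2$ by convexity. Since $1/4+\ln2<0.95$, we obtain \eqref{eq:av2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
We work on $\Omega$. If $n$ exceeds a large enough universal multiple of $R^{10}$, then \eqref{eq:av2} gives $\sum_{t\le n}L(\hth_t)\le n$. Hence
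\begin{equation}\label{eq:half}
\#\{t\le n:L(\hth_t)\le2\}\ge n/2 .
\end{equation}
For each such $t$ we have $\Tr(\Gamma(\hth_t)P_t)\ge\nu^{-1}\Tr P_t\ge\nu^{-1}\Tr P_n$. So \eqref{eq:av1} gives $\frac{n}{2\nu}\Tr P_n\le CR^2n^{4/5}$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:time}}\label{app:time}
We work on $\Omega$. Let $\eta=1/(400\kappa^3)$ and $t_0=\lceil C_1(\nu\kappa^3R^3)^6\rceil$, with $C_1$ large. For $k\ge t_0$, Proposition~\ref{prop:trace} gives
\[
2e^{2p}\zeta_1\ln(ek)\Tr P_k\lesssim\nu R^3k^{-1/5}\ln(ek)\lesssim\nu R^3k^{-1/6}.
\]
If $C_1$ is large enough, Lemma~\ref{lem:descent} and \eqref{eq:av3} therefore give, for all $t\ge k\ge t_0$,
\begin{equation}\label{eq:system}
\Ex_t+\frac12\sum_{j=k}^{t-1}N_j\le\Ex_k+\eta,\qquad
V_t\le\sum_{j<t}(h_j-2g_j)+\eta t .
\end{equation}
By \eqref{eq:half} with $n=2t_0$, there is $k_0\in[t_0,2t_0]$ such that $\Ex_{k_0}\le2$. For $t\ge k_0$ we define
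\[
\Phi_t=\min_{k_0\le k\le t}\Big(\Ex_k-\frac12\sum_{j=k}^{t-1}N_j\Big),\qquad
U_t=2K^2k_0+K\sum_{j=k_0}^{t-1}g_j .
\]
The definition of $\Phi_t$ and the first inequality of \eqref{eq:system} give
\begin{equation}\label{eq:Phi}
\Ex_t-\eta\le\Phi_t\le\Ex_t,\qquad\Phi_{t+1}\le\Phi_t-N_t/2 .
\end{equation}

Suppose that $\Phi_n>\eta$ for some $n\ge k_0$. Since $\Phi$ is non-increasing, $g_t\ge\Ex_t\ge\Phi_t>\eta$ for $k_0\le t\le n$. For these $t$, Lemma~\ref{lem:curvature} and the second inequality of \eqref{eq:system} give
\[
V_t\le(K^2+\eta)k_0+\sum_{j=k_0}^{t-1}(Kg_j-2g_j+\eta)\le U_t .
\]
By Cauchy--Schwarz, $g_t^2\le N_tV_t\le N_tU_t$, and so $N_t\ge\Phi_tg_t/U_t$. For $k_0\le t<n$ we obtain
\[
0<\Phi_{t+1}\le\Phi_t\exp\Big(-\frac{g_t}{2U_t}\Big),\qquad
U_{t+1}=U_t+Kg_t\le U_t\exp\Big(\frac{Kg_t}{U_t}\Big).
\]
Thus $\Phi_t^{2K}U_t$ is non-increasing on $[k_0,n]$. Since $U_n\ge\eta n$,
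\[
\eta^{2K+1}n\le\Phi_n^{2K}U_n\le\Phi_{k_0}^{2K}U_{k_0}\le2^{2K}\cdot4K^2t_0 .
\]
This means $n\le2K^2t_0(800\kappa^3)^{2B+3}$, which is at most $\tau(\delta)$ for a suitable $C$.

Consequently every $n>\tau(\delta)$ satisfies $n\ge k_0$ and $\Phi_n\le\eta$. By \eqref{eq:Phi}, $\Ex_n\le2\eta=1/(200\kappa^3)$. If $\|\Delta_n\|$ exceeded $1/(8\kappa)$, then \eqref{eq:growth} would give $\Ex_n\ge1/(192\kappa^3)$, because $r\mapsto r^2/(2+r)$ is increasing. Hence $\|\Delta_n\|\le1/(8\kappa)$. \qed

\subsection{The global bounds}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{th:main}]
We intersect the events of Theorems~\ref{th:local} and~\ref{th:time}, both at level $\delta/7$, and we take $\tau=\tau(\delta/7)$. By \eqref{eq:SM}, $A\le4\kappa^2+m+2\tau$. The number $W=\kappa^{1+B}\nu me^p\zeta_1$ is at least $4$. Each of $R$, $\tau$ and $A$ is therefore bounded by a universal power of $W$.

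For $n\le\tau$ we have $0\le\sum_{t\le n}\Ex_t\le\sum_{t\le n}\|\Delta_t\|\lesssim R\tau$ and $0\le\deff\ln n\le\kappa\tau$. For $n>\tau$ we add \eqref{eq:loc1} to the bound on the first $\tau$ terms. This proves \eqref{eq:main1} for $c$ large enough.

We have $\zeta_n\ln^4(en)\lesssim\zeta_1\sqrt n$. So the second term on the right of \eqref{eq:loc3} is at most the first as soon as $n\gtrsim A^4\zeta_1^2$. This gives the first part of \eqref{eq:main2}. If moreover $n\gtrsim\kappa^8\zeta_1^2$, its right side is at most $1/(2\kappa)$, and then $P_{n+1}^{-1}\succcurlyeq\frac{n}{2\kappa}I$. For $c$ large enough, these two conditions and $n>\tau$ all follow from $n\ge T(\delta)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:asymp}]
On the event of the previous proof the first two limits hold, and \eqref{eq:loc2} gives $\sqrt n\,\Delta_{n+1}-H^{-1}M_n/\sqrt n\to0$. Since $\delta$ is arbitrary, these three limits hold almost surely. The central limit theorem for $M_n$ concludes.
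\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $q=e^{-p/4}$. We show by induction that the iterates stay within $p/4$ of the set $p/2+p\mathbb Z$, which contains $\hth_1$. Suppose this holds up to time $t\le e^{p/8}/\sqrt{8p}$. For $j\le t$ we then have $|\hth_j|\ge p/4$. Hence $\alpha_j\le q$, and $\nabla_j\in[-1,1]$ is within $q$ of an integer. Since $P_j-P_{j+1}\le\alpha_jp^2$, we also have $0\le p-P_{j+1}\le p^2qj$. The step $P_{j+1}\nabla_j$ is thus within $p^2qj+pq\le2p^2qj$ of $p\mathbb Z$. So $\hth_{t+1}$ is within $2p^2qt^2\le p/4$ of $p/2+p\mathbb Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:unbounded}}\label{app:unbounded}
In this proof $\|X\|$ is not assumed bounded, and all limits in $n$ or $t$ are almost sure. The risk is strictly convex and has a minimizer, so its sublevel sets are bounded. Recall that $\ell(y,u)=\ln(1+e^{-(2y-1)u})$.

\paragraph{The average loss is bounded.} Let $\ell_t=\ell(y_t,\hth_t^\top X_t)$. Convexity gives $\nabla_t^\top\hth_t\ge\ell_t-\ln2$. By \eqref{eq:b} and \eqref{eq:V},
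\[
V_{t+1}(0)-V_t(0)\le\tfrac12+2\ln2-2\ell_t+p\|X_t\|^2 .
\]
We sum over $t$ and use the law of large numbers. This gives $\limsup\frac1n\sum_{t\le n}\ell_t\le\beta$, where $\beta=1+p\,\E\|X\|^2$.

\paragraph{Half of the iterates lie in a fixed ball.} For a unit vector $v$ let $\psi(v)=\mathbb P((2y-1)v^\top X<0)$. If $\psi(v)=0$, then $L(\theta^*+v)<L(\theta^*)$, because $v^\top X\ne0$ with positive probability. So $\psi>0$. By Fatou's lemma $\psi$ is lower semicontinuous, hence it has a minimum $\psi_0>0$ on the sphere.

Let $\tilde L(\theta)=\E[\min(\ell(y,\theta^\top X),3\beta/\psi_0)]$. If $\|\theta\|\to\infty$ and $\theta/\|\theta\|\to v$, the loss tends to infinity on $\{(2y-1)v^\top X<0\}$. Fatou's lemma and compactness of the sphere give $\liminf_{\|\theta\|\to\infty}\tilde L(\theta)\ge3\beta$. Thus $\tilde L\ge2\beta$ outside a deterministic ball $\mathcal K$. The law of large numbers for bounded martingale differences gives $\limsup\frac1n\sum_{t\le n}\tilde L(\hth_t)\le\beta$. The times at which $\hth_t\in\mathcal K$ therefore have lower density at least $1/2$.

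\paragraph{The matrix $P_n$ is of order $1/n$.} Choose $D$ such that $\Sigma=\E[XX^\top\mathbf 1_{\|X\|\le D}]\succ0$. There is $\alpha_0>0$ such that $\alpha_t\ge\alpha_0$ whenever $\hth_t\in\mathcal K$ and $\|X_t\|\le D$. By the same law of large numbers,
\[
P_{n+1}^{-1}\succcurlyeq\alpha_0\sum_{t\le n}\mathbf 1_{\hth_t\in\mathcal K}\,X_tX_t^\top\mathbf 1_{\|X_t\|\le D}
=\alpha_0\,\#\{t\le n:\hth_t\in\mathcal K\}\,\Sigma+o(n).
\]
Hence $\|P_n\|=O(1/n)$. Since $\alpha_t\le1/4$, we also have $\|P_n^{-1}\|=O(n)$.

\paragraph{Convergence.} Let $w_t=\alpha_tX_t^\top P_tX_t$. By \eqref{eq:SM} and $w/(1+w)\le\sqrt w$,
\[
\|(P_t-P_{t+1})X_t\|=\frac{w_t}{1+w_t}\|P_tX_t\|\le\|P_t\|^{3/2}\|X_t\|^2 .
\]
Moreover $\|\hth_{t+1}-\hth_t\|^2\le\sqrt p\,\|P_t\|^{3/2}\|X_t\|^2$. The gradient and the Hessian of $L$ are bounded on $\R^d$. Taylor's formula thus gives a deterministic $\beta'<\infty$ such that
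\[
\E_t\Ex_{t+1}\le\Ex_t-N_t+\beta'\|P_t\|^{3/2}.
\]
The theorem of \citet{rs} states that, under such an inequality between nonnegative variables, $\Ex_t$ converges and $\sum_tN_t<\infty$ almost surely on $\{\sum_t\|P_t\|^{3/2}<\infty\}$. This event has probability one. So $(\hth_t)$ is bounded. Since $N_t\ge\|G_t\|^2/\|P_t^{-1}\|$ and $\|P_t^{-1}\|=O(t)$, we get $\liminf\|G_t\|=0$. As $\Ex_t\le\|G_t\|\|\Delta_t\|$, the limit of $\Ex_t$ is zero, and hence $\hth_t\to\theta^*$.

Finally $|\alpha_t-\alpha_t^*|\le\min(1,\|\Delta_t\|\|X_t\|)$. For every $\varepsilon>0$, the law of large numbers then gives
\[
\limsup\Big\|\frac1nP_{n+1}^{-1}-H\Big\|\le\E\big[\min(1,\varepsilon\|X\|)\|X\|^2\big].
\]
The right side tends to zero with $\varepsilon$ by dominated convergence. \qed

\section{Proofs of Section~\ref{sec:quadratic}}\label{app:quadratic}
\begin{proof}[Proof of Theorem~\ref{th:quadratic}]
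We work on the event used in the proof of Theorem~\ref{th:local}, on which \eqref{eq:iid} holds. Here $r_t=0$ and $\alpha_t=\alpha_t^*=1$. Lemma~\ref{lem:identity} and \eqref{eq:iid} give, for all $n\ge1$,
\[
\|P_{n+1}^{-1}\Delta_{n+1}\|\le m^2+C_0s\sqrt{n\zeta_n},\qquad
P_{n+1}^{-1}\succcurlyeq\Big(\frac n\kappa-C_0\sqrt{n\zeta_n}\Big)I .
\]
Let $\tau=\lceil C(\kappa^2sm^2)^4\zeta_1^2\rceil$ with $C$ large. Since $\zeta_n\le2\zeta_1\sqrt n$, every $n\ge\tau$ satisfies $P_{n+1}\preccurlyeq\frac{2\kappa}{n}I$ and $\|\Delta_{n+1}\|\le1/(8\kappa)$. So \eqref{eq:loc1} applies, with $A\le\kappa^2s^2+m+2\tau$.

For $t\le\tau$ we use $P_t\preccurlyeq pI$ and get $\Ex_t\le\|\Delta_t\|^2\lesssim p^2(m^4+s^2\tau\zeta_\tau)$. Also $\deff\ln\tau\le\kappa s^2\tau$. All these quantities are $\lesssim$ a universal power of $\kappa smp\zeta_1$, and the result follows as in the proof of Theorem~\ref{th:main}.
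\end{proof}

\end{document}
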